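\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newcommand{\qed}{\hfill\ensuremath{\square}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}

\title{A short proof of the posterior-mean formula\\
for the noise predictor in denoising\\
diffusion probabilistic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ideal noise predictor of a denoising diffusion probabilistic model
solves a least-squares problem. Yun identified it, by a formal variational
argument, with the posterior mean of the forward noise. We give a short and
complete proof from one observation: the difference of two squared errors is
affine in the noise, so its mean is its value at the mean noise. The proof
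applies to every data distribution and includes existence and uniqueness of
the minimizer. The score identity follows. The observation is classical, and
what this note offers is an economical use of it.
\end{abstract}

\section{Introduction}

Training a denoising diffusion probabilistic model (DDPM) \cite{Ho} amounts
to regressing the noise $\epsilon_t$ on the noisy sample $\x_t$. The exact
solution $\epsilon_\theta(\x_t,t)$ of this regression determines the score of
the density $q(\x_t)$ through
\begin{equation}\label{score}
\nabla_{\x_t}\log q(\x_t)
=-\frac{1}{\sqrt{1-\bar\alpha_t}}\,\epsilon_\theta(\x_t,t).
\end{equation}
This is a form of Tweedie's formula \cite{Efron}, and it underlies denoising
score matching \cite{Vincent}. Yun \cite[Theorem 1.1]{Yun} expresses
$\epsilon_\theta$ as the posterior mean of the noise and deduces
\eqref{score}. That argument assumes that a minimizer exists, computes the
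first variation of the loss, and applies the fundamental lemma of the calculus
of variations. It leaves the function space unspecified.

Shorter proofs are known. For finite data sets, Karras et al.\
\cite[Appendix B.3]{Karras} and Permenter and Yuan \cite[Lemma B.1]{PY} solve
a convex minimization problem at each $\x_t$. In general, the formula follows
from Bayes' rule and the fact that conditional expectation is an orthogonal
projection in $L^2$ \cite[Section 4.1]{Durrett}. The closest earlier argument
is the elementary one, which applies Steiner's identity
$\mathbb{E}(Z-c)^2=\operatorname{Var}Z+(\mathbb{E}Z-c)^2$ to a conditional
distribution; see, for example, \cite{BT}.

The proof given here averages one affine function and then applies Tonelli's
theorem. It needs no derivative of the loss, test functions or convexity
criterion. Unlike the projection proof, it needs no theory of conditional
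expectation, no check that the predictors lie in $L^2$, and no estimate of a
cross term. The affine observation is familiar from scoring rules and Bregman
losses \cite{Savage,BGW}. It is algebraically equivalent to Steiner's
identity. Compared with that elementary argument, therefore, the saving is
only in presentation, and we do not claim an essentially simpler idea.

We now fix the notation. Let $\x_0$ have law $\mu$, an arbitrary Borel
probability measure on $\R^d$. No density or moment is assumed. Fix $t$ and
$\bar\alpha_t\in(0,1)$, put $\sigma=\sqrt{1-\bar\alpha_t}$, and let
\[
\x_t=\sqrt{\bar\alpha_t}\,\x_0+\sigma\epsilon_t,
\]
where $\epsilon_t\sim\mathcal N({\bf 0},\mathbb I)$ is independent of $\x_0$.
The noise that carries $\x_0$ to a point $\x$, and the transition density, are
\[
\epsilon_t(\x|\x_0)=\frac{\x-\sqrt{\bar\alpha_t}\,\x_0}{\sigma},
\qquad
q(\x|\x_0)=(2\pi\sigma^2)^{-d/2}e^{-\|\epsilon_t(\x|\x_0)\|^2/2}.
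\]
The marginal density, the posterior and the posterior mean of the noise are
\begin{gather}
q(\x)=\int q(\x|\x_0)\,\mu(d\x_0)>0,
\qquad
q(d\x_0|\x)=\frac{q(\x|\x_0)}{q(\x)}\,\mu(d\x_0),\label{post}\\
m(\x)=\int\epsilon_t(\x|\x_0)\,q(d\x_0|\x).\label{mean}
\end{gather}
The function $(1+\|\z\|^2)e^{-\|\z\|^2/2}$ is bounded. Hence these integrals
exist for every $\x$, the noise has a finite second moment under each
posterior, and $q(\x)$ and $m(\x)$ are continuous by bounded convergence.

As in \cite{Yun}, $\epsilon_\theta(\cdot,t)$ denotes an unconstrained
minimizer of the loss
\begin{equation}\label{loss}
L(f)=\mathbb E\norm{\epsilon_t-f(\x_t)}^2
=\iint\norm{\epsilon_t(\x|\x_0)-f(\x)}^2q(\x|\x_0)\,d\x\,\mu(d\x_0).
\end{equation}
Here $f$ ranges over all Borel maps $\R^d\to\R^d$, and $L(f)=\infty$ is
allowed.

\begin{thm}\label{main}
A Borel map $f$ minimizes $L$ if and only if $f=m$ Lebesgue-almost
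everywhere. In particular, there is exactly one continuous minimizer
$\epsilon_\theta(\cdot,t)$, and for every $\x_t\in\R^d$,
\[
\epsilon_\theta(\x_t,t)=\int\epsilon_t(\x_t|\x_0)\,q(d\x_0|\x_t).
\]
\end{thm}

We prove this in Section 2. When $\mu$ has a density,
$q(d\x_0|\x_t)=q(\x_0|\x_t)\,d\x_0$, and the formula is the one in
\cite{Yun}. The words ``almost everywhere'' cannot be removed, because
changing $f$ on a null set does not change \eqref{loss}. One differentiation
now gives the score identity.

\begin{cor}\label{cor}
The continuous minimizer satisfies \eqref{score} at every $\x_t\in\R^d$.
\end{cor}

\noindent{\sl Proof of Corollary} \ref{cor}. \
We use the standard computation behind Tweedie's formula. The gradient
\[
\nabla_\x q(\x|\x_0)=-\sigma^{-1}\epsilon_t(\x|\x_0)\,q(\x|\x_0)
\]
is continuous and bounded in $(\x,\x_0)$, and $\mu$ is finite. We may
therefore differentiate $q(\x)$ under the integral sign, which gives
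$\nabla q(\x)=-\sigma^{-1}q(\x)\,m(\x)$. Divide by $q(\x)$ and apply
Theorem~\ref{main}. \qed

\section{Proof of Theorem \ref{main}}

Fix a Borel map $f$ and a point $\x$. The function
\[
A(\z)=\norm{\z-f(\x)}^2-\norm{\z-m(\x)}^2
\]
is affine, since $\|\z\|^2$ cancels. By \eqref{mean}, the posterior mean of
$A(\epsilon_t(\x|\x_0))$ is therefore $A(m(\x))=\norm{f(\x)-m(\x)}^2$. That is,
\begin{align*}
&\int\norm{\epsilon_t(\x|\x_0)-f(\x)}^2q(d\x_0|\x)\\
&\qquad=\int\norm{\epsilon_t(\x|\x_0)-m(\x)}^2q(d\x_0|\x)
+\norm{f(\x)-m(\x)}^2.
\end{align*}
Integrate against $q(\x)\,d\x$. All integrands are nonnegative, so Tonelli's
theorem, with \eqref{post} and \eqref{loss}, gives the following equality in
$[0,\infty]$:
\begin{equation}\label{excess}
L(f)=L(m)+\int\norm{f(\x)-m(\x)}^2q(\x)\,d\x .
\end{equation}
Thus $m$ is a minimizer, and in particular $L(m)\le L(0)=d<\infty$. Hence $f$
is a minimizer exactly when the integral in \eqref{excess} vanishes. Since
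$q>0$, this means that $f=m$ almost everywhere. Finally, $m$ is continuous,
and continuous functions that agree almost everywhere agree everywhere. \qed

\end{document}
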